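# The Most Effective Class-Prior Change for Bayesian Clustering of Overlapping Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture model expresses cluster labels as latent variables, whose distribution is hard to learn when the clusters overlap. Additional unlabeled data with a different class prior bring new unknown parameters, yet they have been observed to help more than data from the original source. The present paper asks which change of the class prior helps most, and by how much. For $K$ Gaussian clusters on a line, we show that the largest gain from $S-1$ additional unlabeled data sets is the weight of a maximum $S$-cut, where two centers are joined by an edge of weight $\ln(1/|b_k-b_l|)$. The remainder is bounded uniformly in the centers, and the maximum is attained by oversampling every $S$th cluster. We also derive the error of Bayesian clustering in any dimension, with a remainder that is bounded uniformly in the sample sizes and in the scale $\delta$ of the configuration. On the line, one additional data set reduces the total error by $\lfloor K^2/4\rfloor\ln(1/\delta)$, whereas the same amount of data from the original source reduces it only by a constant.

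## 1 Introduction

Cluster analysis with a mixture model is the estimation of latent variables: the positions of the data points are observed, and their labels are not. The accuracy of Bayesian clustering can be measured by the Kullback–Leibler divergence between the true and the estimated distributions of the labels. Its asymptotic form is known both for regular models and for models with redundant components (Yamazaki, 2014, 2016a).

Further data are often available besides those to be clustered. The effect of labeled data was analyzed by Yamazaki (2015a,b). Yamazaki (2016b) treated general additional data and derived a criterion, IC, for choosing among candidate data sets. In the experiment of that study, unlabeled data with a changed class prior scored higher than unlabeled data from the original source, even though they require a larger model. Differences between class priors have also been used to design learning algorithms (Lee et al., 2013).

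The criterion evaluates a given data set, but it does not tell us which data set to look for. If we can collect unlabeled data from other populations, how should their class priors differ from ours, and how much can be gained? The question matters most when the clusters overlap, since the error is then large. In that situation the Fisher information matrix is nearly singular, so we must also find out how many data points are needed before the predicted gain appears.

In the present paper, we answer these questions for Gaussian mixtures. On the line, we determine the largest gain for every configuration of the centers, up to a uniformly bounded term. It is attained by class priors that depend on the centers only through their order. For one additional data set, it suffices to raise and lower the class prior alternately from left to right. We also prove a finite-sample form of the error function in any dimension, which shows when the gain begins and when it is complete. One consequence is that, with eight or more strongly overlapping clusters, unlabeled data with a changed class prior are more effective than labeled data from one cluster. This reverses the ranking found for two clusters by Yamazaki (2016b).

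Section 2 defines the clustering task and the gain. Section 3 derives the finite-sample form of the error. Section 4 finds the most effective data sets. Sections 5 and 6 contain a discussion and the conclusion.

## 2 Bayesian Clustering with Additional Data

In this section, we introduce the model and the error function, following Yamazaki (2016b).

Let $\phi$ be the standard normal density on $\mathbb R^d$, and let $K\ge2$. There are $S$ independent data sets, indexed by $s=0,\dots,S-1$. Set $s$ consists of $n_s=\alpha_sn$ independent points generated by
$$
c_{sy}\,\phi(x-b_y),\qquad y\in\{1,\dots,K\}.
$$
The centers $b_k\in(-B,B)^d$ are common to all sets, and the probability vector $c_s$ is the class prior of set $s$.

Set $0$ is the initial data set. It has $\alpha_0=1$ and $c_0=a$. Its positions $X^n$ are observed, and its labels $Y^n$ are the estimation target. The other sets form the additional data $Z$. Each of them is either labeled or unlabeled, and its class prior is of one of three types:

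1. *tied*, where the model imposes $c_s=a$;
2. *changed*, where $c_s$ is a free parameter;
3. *known*, where $c_s$ is a fixed vector, such as $(1,0,\dots,0)$.

In a labeled set, we discard labels whose probability is known to be zero. The parameter $u$ consists of $a$, $b$ and the changed class priors, each class prior being represented by its first $K-1$ entries. We write $d_u=\dim u$, and $u^*$ for the true parameter.

Given a prior $\varphi$, Bayesian clustering is the conditional distribution $p(Y^n|X^n,Z)$ obtained by integrating out $u$. Its error is
$$
D_a(n)=\frac1nE\left[\ln\frac{p(Y^n|X^n,u^*)}{p(Y^n|X^n,Z)}\right].
$$
We call $nD_a(n)$ the total error, and we write $D(n)$ for the error without additional data. For a collection of data sets with points $z_i$, define the free energy
$$
F=-E\ln\int\prod_i\frac{p(z_i|u)}{p(z_i|u^*)}\,\varphi(du).
$$
Let $F_X$ be its value for $(X^n,Z)$, and $F_{XY}$ its value for $(X^n,Y^n,Z)$. Bayes' rule gives
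$$
nD_a(n)=F_{XY}-F_X. \tag{1}
$$

Let $I_s$ be the Fisher information matrix of one point of set $s$ at $u^*$, and put $J_X=\sum_s\alpha_sI_s$. Define $J_{XY}$ in the same way, with the initial set labeled. Without additional data, these two matrices are denoted by $I_X$ and $I_{XY}$.

**Theorem 1** (Yamazaki, 2014, 2016b). *In the regular case, with $u^*$, the ratios $\alpha_s$ and the assignment of labels to components fixed,*
$$
nD(n)\to\tfrac12\ln\det I_{XY}I_X^{-1},\qquad nD_a(n)\to\tfrac12\ln\det J_{XY}J_X^{-1}.
$$

We call the difference
$$
G=\tfrac12\ln\det I_{XY}I_X^{-1}-\tfrac12\ln\det J_{XY}J_X^{-1}
$$
the *gain*. It equals $\frac12\ln\mathrm{IC}$ at the true parameter. Theorem 1 motivates this definition but is not used in our proofs.

The letter $C$ denotes a positive constant whose value may change. The symbol $\asymp$ means that each side is bounded by a constant times the other. For matrices, it refers to their quadratic forms.

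## 3 Error Function for Overlapping Clusters

In this section, we derive a form of the error that remains valid as the centers approach each other.

### 3.1 Formulation and Finite-Sample Form

Write $b_k=\delta t_k$, where $0<\delta\le1$ is the *scale*. The *shape* $\theta$ is the vector obtained from $u$ by replacing $b$ with $t$. Let $R_\delta$ be the diagonal matrix whose entries are $\delta^{-2}$ for the coordinates of $b$, and $1$ for the other coordinates.

We assume that $a$, $b$ and the changed class priors are independent under $\varphi$. The density of $b$ is bounded above and below by positive constants on its cube. The changed class priors have arbitrary Dirichlet distributions, and $a$ has the symmetric Dirichlet distribution with hyperparameter $\eta>d/2$.

**Theorem 2.** *For Lebesgue-almost every true shape $\theta^*$, there are $C,\delta_0>0$ and a ball $U$ centered at $\theta^*$ such that the following statements hold for all $\delta\le\delta_0$, all $n\ge\delta^{-4}$, and all $n_1,\dots,n_{S-1}\ge0$.*

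*(i) The free energy satisfies $|F_X-\frac12\ln\det(R_\delta+nJ_X)|\le C$, and the same holds with the suffix $XY$. Consequently,*
$$
nD_a(n)=\frac12\ln\frac{\det(R_\delta+nJ_{XY})}{\det(R_\delta+nJ_X)}+O(1). \tag{2}
$$

*(ii) For every estimator of the distribution of $Y^n$, even one that knows $\delta$ and $U$, the total error averaged uniformly over the shapes in $U$ is at least the first term on the right side of Eq. (2) minus $C$.*

### 3.2 Three Lemmas

For $\beta\in\{0,1,\dots\}^d$, the *moment* of an unlabeled set is $\sum_kc_{sk}b_k^\beta$. A labeled set has one moment $c_{sy}b_y^\beta$ for each label $y$. We call $|\beta|$ the order. Let $m_s(u)$ be the vector of the moments of order at most $L=d(2K-1)$. For a labeled set, the formulas below are read label by label and summed over the labels.

Fix $\epsilon>0$. Let $\mathcal U_\epsilon$ be the set of parameters at which every label of every labeled set has probability at least $\epsilon$. The constants in the next two lemmas depend only on $d,K,B,S$ and $\epsilon$.

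The first lemma is a version of a known comparison between mixtures and their moments (Wu and Yang, 2020; Doss et al., 2023). We give a proof because its estimates are needed afterwards.

**Lemma 3.** *Let $p$ and $q$ be the densities of one point of set $s$ under $u$ and $u'$, and put $\Delta=\|m_s(u)-m_s(u')\|$. Then $\|p-q\|_1\ge\Delta/C$. If $u'\in\mathcal U_\epsilon$, then $\int(p-q)^2/q\le C\Delta^2$. For $u^*\in\mathcal U_\epsilon$,*
$$
I_s\asymp\Big(\frac{\partial m_s}{\partial u}\Big)^{\!\top}\frac{\partial m_s}{\partial u}\quad\text{at }u^*. \tag{3}
$$

**Proof of Lemma 3:** For each coordinate $i$, take the monic polynomial of degree $2K$ whose roots are the $i$th coordinates of the centers in $u$ and $u'$. Put $A=(1+B)^{2K}$. By induction on $m$, the coefficients of the remainder of $x_i^m$ modulo this polynomial have $\ell^1$ norm at most $A^m$. The product of these remainders over the coordinates has degree at most $L$ and agrees with $x^\beta$ at all the centers. Hence the difference $\Delta_\beta$ of the moments of any order satisfies
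$$
|\Delta_\beta|\le A^{|\beta|}\Delta. \tag{4}
$$

The generating function of the Hermite polynomials gives
$$
p-q=\phi\sum_\beta\Delta_\beta\frac{\mathrm{He}_\beta}{\beta!},\qquad
\sum_\beta\lambda^{|\beta|}\frac{|\mathrm{He}_\beta(x)|}{\beta!}\le e^{\lambda\|x\|_1+d\lambda^2/2}\quad(\lambda>0). \tag{5}
$$
Thus $|p-q|\le C\Delta\,\phi\,e^{A\|x\|_1}$. Since $q\ge C^{-1}\phi\,e^{-B\|x\|_1}$ for $u'\in\mathcal U_\epsilon$, the upper bound follows.

Conversely, $\Delta_\beta=\int\mathrm{He}_\beta\,(p-q)$. By the Cauchy–Schwarz inequality,
$$
\Delta^2\le\|p-q\|_1\sum_{|\beta|\le L}\int\mathrm{He}_\beta^2\,|p-q|\le C\Delta\|p-q\|_1,
$$
which is the lower bound. Since $\|p-q\|_1^2\le\int(p-q)^2/q$, the last integral is comparable to $\Delta^2$. Letting $u$ tend to $u'=u^*$ along a line and using dominated convergence, we obtain Eq. (3). **(End of Proof)**

The second lemma removes the randomness from the free energy at a bounded cost.

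**Lemma 4.** *For a collection of data sets, put $H(u)=\sum_sn_s\|m_s(u)-m_s(u^*)\|^2$. For every $u^*\in\mathcal U_\epsilon$ and every prior $\varphi$,*
$$
-\ln\int e^{-H/C}d\varphi-C\ \le\ F\ \le\ -\ln\int_{\mathcal U_\epsilon}e^{-CH}d\varphi .
$$

**Proof of Lemma 4:** Let $p$ and $q$ correspond to $u$ and $u^*$. For $u\in\mathcal U_\epsilon$, Lemma 3 gives $\int q\ln(q/p)\le\int(p-q)^2/p\le C\Delta^2$. The expected log-likelihood ratio of all the data is therefore at least $-CH(u)$. Jensen's inequality for the probability measure proportional to $1_{\mathcal U_\epsilon}e^{-CH}d\varphi$ proves the upper bound. This step is standard (Haussler and Opper, 1997).

For the lower bound, put $v_i=p(z_i)/q(z_i)-1$ and write
$$
\prod_i(1+v_i)=e^{\sum_iv_i}\prod_i(1+v_i)e^{-v_i}.
$$
We consider one data set $s$ at a time. Let $v_-=\max(-v,0)$. For $v\ge-1$, we have $(1+v)e^{-v}\le1-v_-^2/2$. Since $E[(v_i)_-]=\|p-q\|_1/2$, Lemma 3 gives a constant $\gamma>0$ such that
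$$
E\big[(1+v_i)e^{-v_i}\big]\le1-\tfrac18\|p-q\|_1^2\le e^{-2\gamma\Delta^2}. \tag{6}
$$

Put $h_\beta=\phi\,\mathrm{He}_\beta/(\beta!\,q)$. By Eq. (5) with $\lambda=2A$, we have $\|h_\beta\|_{L^2(q)}\le C(2A)^{-|\beta|}$. Define
$$
\xi_s=\sum_\beta A^{|\beta|}\Big|n_s^{-1/2}\sum_i\big(h_\beta(z_i)-Eh_\beta\big)\Big| .
$$
This variable does not depend on $u$, and Minkowski's inequality gives $E\xi_s^2\le C$. From Eqs. (4) and (5) and $Ev_i=0$, we obtain, simultaneously for all $u$,
$$
\sum_iv_i\le\sqrt{n_s}\,\Delta\,\xi_s\le\gamma n_s\Delta^2+\frac{\xi_s^2}{4\gamma}.
$$
Combining the data sets, and then using Jensen's inequality and Eq. (6), we find
$$
-F\le C+E\ln\int e^{\gamma H}\prod_i(1+v_i)e^{-v_i}\,d\varphi\le C+\ln\int e^{-\gamma H}d\varphi .
$$
**(End of Proof)**

The third lemma evaluates these integrals. We use the Remez inequality of Brudnyi and Ganzburg (1973): if $Q$ is a nonzero polynomial of degree at most $m\ge1$, and $\mathcal K\subset\mathbb R^N$ is a convex body, then
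$$
\mathrm{vol}\{x\in\mathcal K:|Q(x)|\le\tau\sup\nolimits_{\mathcal K}|Q|\}\le4N\tau^{1/m}\,\mathrm{vol}\,\mathcal K. \tag{7}
$$

Let $(g_i)$ be a finite family of polynomials on $\mathbb R^{d_u}$. An index set $\mathcal A$ is *independent* if the gradients $\nabla g_i$, $i\in\mathcal A$, are linearly independent at some point. For weights $\omega_i\ge0$, define
$$
H_\omega(\theta,\theta')=\sum_i\omega_i\big(g_i(\theta)-g_i(\theta')\big)^2,\qquad
\Omega=\max_{\mathcal A\text{ independent}}\ \prod_{i\in\mathcal A}\omega_i ,
$$
where the empty product is $1$.

**Lemma 5.** *Let $\nu$ be a probability measure with a density $w$ such that $\nu\{|\theta|+w(\theta)>\lambda\}\le C\lambda^{-\gamma}$ for some $\gamma>0$ and all $\lambda\ge1$. For almost every $\theta^*$ and every sufficiently small ball $U$ centered at $\theta^*$, the following statements hold with constants independent of $\omega$.*

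*(a) $\det\big(\mathrm{Id}+\sum_i\omega_i\nabla g_i(\theta^*)\nabla g_i(\theta^*)^\top\big)\asymp\Omega$.*

*(b) If $\theta'\in U$ is at distance $r$ from the boundary of $U$, then*
$$
C^{-1}r^{d_u}\Omega^{-1/2}\le\int_Ue^{-H_\omega(\theta,\theta')}d\theta\le C\Omega^{-1/2}.
$$

*(c) $\int e^{-H_\omega(\theta,\theta^*)}\nu(d\theta)\le C\Omega^{-1/2}$.*

**Proof of Lemma 5:** Enlarge the family by the $d_u$ coordinate functions, each with weight $1$. Outside a null set of $\theta^*$, every $d_u\times d_u$ Jacobian minor of the enlarged family either vanishes identically or is nonzero at $\theta^*$. Every independent set can be completed by coordinate functions to an independent set of size $d_u$, which we call a basis. Its gradients are therefore linearly independent at $\theta^*$.

(a) By the Cauchy–Binet formula, the determinant is the sum over $\mathcal A$ of $\prod_{i\in\mathcal A}\omega_i$ times the Gram determinant of the corresponding gradients. The Gram determinant is positive exactly when $\mathcal A$ is independent.

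(b) Choose a basis $\mathcal B$ of the enlarged family with the largest product of weights. This product is $\Omega$. The functions $\zeta_i=g_i$, $i\in\mathcal B$, are coordinates near $\theta^*$. There are finitely many bases, so we may assume that $U$ lies in a compact coordinate cube for each of them.

By Cramer's rule, $\partial g_j/\partial\zeta_i$ is a ratio of minors, whose numerator corresponds to replacing $i$ with $j$ in $\mathcal B$. If $\omega_j>\omega_i$, the maximality of $\mathcal B$ forces this numerator to vanish identically. Thus $g_j$ depends only on coordinates of weight at least $\omega_j$, and on $U\times U$,
$$
H_\omega(\theta,\theta')\asymp\sum_{i\in\mathcal B}\omega_i(\zeta_i-\zeta_i')^2
$$
for the enlarged family. The added functions change $H_\omega$ by a bounded amount on $U\times U$. Moreover, $\omega_i\ge1$ for all $i\in\mathcal B$, since otherwise no coordinate of $\theta$ would depend on $\zeta_i$. The Gaussian integral now gives the upper bound. Integration over the box $|\zeta_i-\zeta_i'|\le r\omega_i^{-1/2}/C$, which lies in $U$, gives the lower bound.

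(c) Let $\mathcal A$ be a nonempty independent set of the original family, and put $g_{\mathcal A}=(g_i)_{i\in\mathcal A}$. Complete it to a basis by coordinate functions, and let $Q\not\equiv0$ be the Jacobian of the resulting map. By Bézout's theorem, a point has a bounded number of preimages at which $Q\ne0$.

Let $O$ be a Borel set of volume $|O|\le1$, and let $\lambda\ge1$. We divide $g_{\mathcal A}^{-1}(O)$ into three parts: the part where $|\theta|+w>\lambda$, the remaining part where $|Q|<\tau$, and the rest. The tail assumption, Eq. (7) and the change-of-variables formula bound these parts, respectively. For some $m\ge1$, this gives
$$
\nu\big(g_{\mathcal A}^{-1}(O)\big)\le C\lambda^{-\gamma}+C\lambda^{d_u+1}\tau^{1/m}+C\lambda^{d_u+1}|O|/\tau .
$$
Taking $\tau=|O|^{1/2}$, and $\lambda$ a small negative power of $|O|$, we obtain the bound $C|O|^{\gamma'}$ for some $\gamma'\in(0,1)$. Hence $g_{\mathcal A}$ has a density $\psi$ under $\nu$. The choice $O=\{\psi>\lambda\}$ gives $|O|\le C\lambda^{-1/(1-\gamma')}$, so $\psi\in L^{1+\gamma''}$ for some $\gamma''>0$.

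Let $\mathcal M\psi$ be obtained by applying the one-dimensional Hardy–Littlewood maximal operator in each coordinate in turn. This operator is bounded on $L^{1+\gamma''}$, so $\mathcal M\psi$ is finite almost everywhere. A Gaussian kernel is an average of uniform kernels on centered intervals. Therefore, when the weights in $\mathcal A$ are positive,
$$
\int e^{-H_\omega(\theta,\theta^*)}d\nu\le\int e^{-\sum_{i\in\mathcal A}\omega_i(\zeta_i-g_i(\theta^*))^2}\psi(\zeta)\,d\zeta
\le\mathcal M\psi\big(g_{\mathcal A}(\theta^*)\big)\prod_{i\in\mathcal A}\sqrt{\frac{\pi}{\omega_i}} .
$$
The map $g_{\mathcal A}$ is a submersion outside a null set, so preimages of null sets are null. Thus $\mathcal M\psi(g_{\mathcal A}(\theta^*))<\infty$ for almost every $\theta^*$ and each of the finitely many sets $\mathcal A$. Choosing a set that attains $\Omega$ proves (c), the case $\Omega=1$ being trivial. **(End of Proof)**

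### 3.3 Proof of Theorem 2

Consider either of the two collections in Eq. (1). A moment of order $j$ is $\delta^j$ times a polynomial $g_i(\theta)$ that does not depend on $\delta$. Thus $H=H_\omega(\cdot,\theta^*)$, where a moment of order $j$ in set $s$ has weight $\omega_i=n_s\delta^{2j}$. Multiplying all the weights by a constant changes $\ln\Omega$ by $O(1)$.

Put $M(\theta)=\sum_ka_k|t_k|^2$. Let $\nu$ have a density proportional to $e^{-M}$ times the Dirichlet densities of the class priors, where $t$ ranges over $\mathbb R^{dK}$. Since $\eta>d/2$, this defines a probability measure. Under $\nu$, the vector $a$ is Dirichlet with hyperparameter $\eta-d/2$, and $t_k$ given $a$ is centered normal with covariance $\mathrm{Id}/(2a_k)$. Each $|t_k|$, and the reciprocal of each entry of an unknown class prior, has a finite moment of some positive order. Hence $\nu$ satisfies the tail condition of Lemma 5.

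Take $\theta^*$ and $U$ as in that lemma, for both collections. We choose $U$, $\epsilon$ and $\delta_0$ so small that all shapes in $U$ give parameters in $\mathcal U_\epsilon$. By Eq. (3) and Lemma 5(a),
$$
\det(R_\delta+nJ)\asymp\delta^{-2dK}\Omega, \tag{8}
$$
where $J$ is $J_X$ or $J_{XY}$.

The prior density of $\theta$ is comparable to $\delta^{dK}$ on $U$. Lemmas 4 and 5(b) give
$$
F\le dK\ln(1/\delta)+\tfrac12\ln\Omega+C .
$$
For the reverse inequality, note that $M$ is a sum of second-order moments of the initial set, whose weights are $n\delta^4\ge1$. Hence $(M(\theta)-M(\theta^*))^2\le CH$. If $C_1$ is the constant of Lemma 4, it follows that $M\le H/(2C_1)+C$. By Lemma 5(c),
$$
\int e^{-H/C_1}d\varphi\le C\delta^{dK}\int e^{-H/(2C_1)}d\nu\le C\delta^{dK}\Omega^{-1/2}.
$$
Lemma 4 and Eqs. (1) and (8) now prove (i).

For (ii), the average error over $U$ is minimized by Bayesian clustering with the uniform prior on $U$. Consider this prior and a true shape at distance $r$ from the boundary of $U$. Lemmas 4 and 5(b) give
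$$
F_{XY}-F_X\ge\tfrac12\ln(\Omega_{XY}/\Omega_X)-d_u\ln(1/r)-C .
$$
Since $\ln(1/r)$ is integrable over $U$, Eq. (8) proves (ii). **(End of Proof)**

### 3.4 Expression by Ranks

Let $r_j^X$ be the generic Jacobian rank of all the moments of order at most $j$ of $(X^n,Z)$. Define $r_j^{XY}$ in the same way for $(X^n,Y^n,Z)$, and put
$$
e_j=r_j^{XY}-r_j^X,\qquad\ell_j=\ln(1+n\delta^{2j}).
$$
Values and gradients at $K$ distinct points can be interpolated by a polynomial of degree at most $2K-1$. Hence both ranks equal $d_u$, and $e_j=0$, for $j\ge2K-1$.

**Corollary 6.** *Fix the ratios $\alpha_s>0$. Under the conditions of Theorem 2,*
$$
nD_a(n)=\frac12\sum_{j\ge0}e_j\,(\ell_j-\ell_{j+1})+O(1). \tag{9}
$$
*In particular, $nD_a(n)=\big(\sum_je_j\big)\ln(1/\delta)+O(1)$ for $n\ge\delta^{-(4K-2)}$.*

**Proof of Corollary 6:** Up to constant factors, the weights are $n\delta^{2j}$, which decrease with $j$. An independent set has at most $r_j$ members of order at most $j$, and adding members in increasing order attains all these bounds at once. After discarding the weights below $1$, we obtain $\ln\Omega=\sum_j(r_j-r_{j-1})\ell_j+O(1)$, where $r_{-1}=0$. Eqs. (2) and (8) and summation by parts complete the proof. **(End of Proof)**

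## 4 The Most Effective Additional Data Sets

In this section, we optimize the class priors of the additional data. The ratios $\alpha_s>0$ are fixed, and we omit the asterisk on true values. Until Section 4.5, all additional sets are unlabeled and have changed class priors with positive entries.

### 4.1 The Cyclic Design and Its Gain

Let $d=1$ and $b_1<\dots<b_K$. For $s=0,\dots,S-1$, define the residue classes
$$
\mathcal C_s=\{k\in\{1,\dots,K\}:k\equiv s+1\pmod S\}.
$$

**Definition 7** (Cyclic design). *In the cyclic design, the class prior $c_s$ for $s\ge1$ is obtained from $a$ by doubling the entries in $\mathcal C_s$ and normalizing.*

Give the pair $k<l$ the weight $\ln(1/(b_l-b_k))$. The total weight of the pairs separated by the residue classes is
$$
\Gamma_S(b)=\sum_{k<l,\ \ k\not\equiv l\ (\mathrm{mod}\ S)}\ln\frac1{b_l-b_k}.
$$
Note that $\Gamma_K(b)$ is the weight of all pairs.

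**Theorem 8.** *Let $d=1$, $S\ge2$ and $\min_ka_k\ge\epsilon$. The following statements hold for all $-B<b_1<\dots<b_K<B$, with constants that depend only on $K,S,B,\epsilon$ and the ratios $\alpha_s$.*

*(i) Without additional data, $\frac12\ln\det I_{XY}I_X^{-1}=4\Gamma_K(b)+O(1)$.*

*(ii) The largest weight of the pairs separated by a partition into at most $S$ parts is $\Gamma_S(b)+O(1)$. For all class priors,*
$$
G\le\Gamma_S(b)+C .
$$

*(iii) We have $G\ge\Gamma_S(b)-C$ for the cyclic design and for all class priors within distance $1/C$ of it. When $S=2$, this also holds for every alternating change, that is, whenever $(-1)^k(c_{1k}-a_k)\ge\epsilon$ for all $k$.*

*(iv) If $c_1,\dots,c_{S-1}$ are drawn independently and uniformly, the probability that $G<\Gamma_S(b)-\tau$ is at most $Ce^{-\tau/K}$.*

No genericity is assumed in Theorem 8, and the gaps between the centers may have many different orders of magnitude. The next theorem evaluates every single change, including the ineffective ones.

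**Theorem 9.** *Let $d=1$, $S=2$ and $b=\delta t$. Fix any distinct $t_1,\dots,t_K$ and any positive class priors $a$ and $c=c_1$. Let $\kappa$ be the least integer for which there are polynomials $h_0,h_1$ of degree at most $\kappa$, not both zero, such that*
$$
a_kh_0(t_k)=c_kh_1(t_k)\qquad(k=1,\dots,K).
$$
*Then $\kappa\le K/2$, and $G=\kappa(K-\kappa)\ln(1/\delta)+O(1)$ as $\delta\to0$.*

Thus the leading coefficient is determined by the degree of the ratio $c_k/a_k$ as a rational function of the position. If $c\ne a$ is obtained by reweighting a single cluster, or by a linear tilt, then $\kappa=1$ and the coefficient is only $K-1$. By Theorem 8, an alternating change has the largest coefficient, $\lfloor K^2/4\rfloor$.

The last theorem gives the reduction of the actual error at a finite sample size.

**Theorem 10.** *Let $d=1$. For almost every shape, uniformly in $\delta\le\delta_0$ and $n\ge\delta^{-4}$,*
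$$
n\{D(n)-D_a(n)\}=\frac12\sum_{i=0}^{K-1}\ln\frac{1+n\delta^{2(K+\lfloor i/S\rfloor)}}{1+n\delta^{2(K+i)}}+O(1). \tag{10}
$$
*Moreover, along any sequence of such $(n,\delta)$, the difference $nD_a(n)-\frac12\ln\det J_{XY}J_X^{-1}$ is bounded if and only if $n\delta^{2j_S}$ is bounded away from zero, where*
$$
j_S=K-1+\lceil K/S\rceil .
$$

According to Eq. (10), the reduction is bounded for $n\le\delta^{-2K}$. For $n\ge\delta^{-(4K-2)}$, it is $\ln(1/\delta)$ times $\sum_{i<K}(i-\lfloor i/S\rfloor)$, up to a bounded term. This sum is the number of edges of the balanced complete $S$-partite graph on $K$ vertices.

### 4.2 Proof of Theorem 8

For an index set $\mathcal A$, let $V(\mathcal A)$ be the product of $b_l-b_k$ over the pairs $k<l$ in $\mathcal A$. Put
$$
V=V(\{1,\dots,K\}),\qquad V_\circ=\prod_sV(\mathcal C_s).
$$
Then $\Gamma_K=-\ln V$ and $\Gamma_S=\ln(V_\circ/V)$. Define
$$
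T=\mathrm{diag}(b_1,\dots,b_K),\qquad W=\sum_{s=0}^{S-1}\sum_{l=0}^{K-1}(T^lc_s)(T^lc_s)^\top .
$$

**Step 1: Reduction to $W$.** Let $\dot u=(\dot c_0,\dots,\dot c_{S-1},\dot b)$ be a tangent vector. For a polynomial $h$, define
$$
\Lambda_s(h)=\sum_k\big\{\dot c_{sk}h(b_k)+c_{sk}h'(b_k)\dot b_k\big\}.
$$
Then $\Lambda_s(1)=0$, and Eq. (3) gives $\dot u^\top I_s\dot u\asymp\sum_{j<2K}\Lambda_s(x^j)^2$. The constants do not depend on the class priors, because the sets are unlabeled.

Let $P(x)=\prod_k(x-b_k)$ and $\Pi=\mathrm{diag}(P'(b_k))$, so that $|\det\Pi|=V^2$. Replace $x^K,\dots,x^{2K-1}$ with $P,xP,\dots,x^{K-1}P$. This change of basis is unitriangular with bounded entries. Therefore
$$
\dot u^\top I_s\dot u\asymp|\zeta_s|^2+\sum_{l=0}^{K-1}\langle T^lc_s,\Pi\dot b\rangle^2,\qquad
\zeta_s=\big(\Lambda_s(x^j)\big)_{j=1}^{K-1}.
$$
Replacing the coordinates $\dot c_s$ with $\zeta_s$ has Jacobian $\det(b_k^j-b_K^j)_{1\le j,k<K}=\pm V$.

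The form of $J_X$ is comparable to $\sum_s|\zeta_s|^2+\dot b^\top\Pi W\Pi\dot b$. The form of $I_{XY}$ is $\sum_k(\dot a_k^2/a_k+a_k\dot b_k^2)$, and $\Pi W\Pi$ is bounded. Thus the form of $J_{XY}$ is comparable to $|\dot a|^2+|\dot b|^2+\sum_{s\ge1}|\zeta_s|^2$. It follows that
$$
\det J_X\asymp V^{2S+4}\det W,\qquad\det J_{XY}\asymp V^{2S-2}.
$$
For $S=1$, we have $\det W=V^2\prod_ka_k^2$, which proves (i). Subtraction gives
$$
G=\tfrac12\ln\det W-\ln V+O(1). \tag{11}
$$

**Step 2: The best partition.** We claim that every partition $\mathcal A_0,\dots,\mathcal A_{S-1}$, with empty parts allowed, satisfies
$$
\prod_sV(\mathcal A_s)\le CV_\circ. \tag{12}
$$
Let $\gamma_{kl}=\max_{k\le i<l}(b_{i+1}-b_i)$, so that $\gamma_{kl}\le b_l-b_k\le K\gamma_{kl}$. Let $N(r)$ be the number of pairs that lie in the same part and have $\gamma_{kl}\le r$. Then
$$
-\ln\prod_sV(\mathcal A_s)=\int_0^{2B}N(r)\frac{dr}{r}+O(1).
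$$
The gaps larger than $r$ divide the indices into intervals, and $N(r)$ counts the pairs that share both an interval and a part. This count is smallest when each interval is divided among the $S$ parts as evenly as possible. The residue classes do so for all intervals at once. This proves Eq. (12) and the first statement of (ii).

**Step 3: The upper bound.** By the Cauchy–Binet formula, $\det W$ is the sum of the squared $K\times K$ minors of the matrix with columns $T^lc_s$. Suppose that a minor uses the exponents $l\in\mathcal L_s$ for set $s$. Its Laplace expansion is
$$
\sum_{(\mathcal A_s)}\pm\prod_s\Big\{\det(b_k^l)_{k\in\mathcal A_s,\,l\in\mathcal L_s}\prod_{k\in\mathcal A_s}c_{sk}\Big\},
$$
where the sum is over the partitions with $|\mathcal A_s|=|\mathcal L_s|$. Each determinant here is an alternating polynomial, so it equals $V(\mathcal A_s)$ times a bounded factor. By Eq. (12), every minor is a polynomial of degree at most $K$ in the class priors, with coefficients $O(V_\circ)$. Hence $\det W\le CV_\circ^2$, and Eq. (11) proves (ii).

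**Step 4: The lower bounds.** Let $Q$ be the minor with columns $T^lc_s$ for $0\le l<|\mathcal C_s|$. By Eq. (11),
$$
G\ge\Gamma_S+\ln(|Q|/V_\circ)-C. \tag{13}
$$
The class $\mathcal C_0$ is a largest one. Thus $Q$ is unchanged when a multiple of $a$ is subtracted from any $c_s$ with $s\ge1$.

In the cyclic design, such a subtraction turns $c_s$ into the restriction of $a$ to $\mathcal C_s$, times a factor in $[1/2,1]$. The matrix becomes block triangular with Vandermonde blocks, so $|Q|\ge(\epsilon/2)^KV_\circ$. By Step 3, $Q/V_\circ$ is Lipschitz in the class priors with a bounded constant. A lower bound of the same order therefore holds in a neighborhood of fixed radius.

For $S=2$, replace $c_1$ with $c_1-a$. The Laplace expansion, including its signs, is
$$
Q=\pm\sum_{|\mathcal A|=\lfloor K/2\rfloor}V(\mathcal A)V(\mathcal A^c)\prod_{k\in\mathcal A}(-1)^k(c_{1k}-a_k)\prod_{k\notin\mathcal A}a_k .
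$$
For an alternating change, all the summands are positive, and the one with $\mathcal A=\mathcal C_1$ is at least $\epsilon^KV_\circ$. This proves (iii).

Finally, apply Eq. (7) to $Q$ on the product of the $S-1$ simplices, where $\sup|Q|\ge(\epsilon/2)^KV_\circ$. Together with Eq. (13), this proves (iv). **(End of Proof)**

### 4.3 Proofs of Theorems 9 and 10

**Proof of Theorem 9:** Let $\varrho_m$ be the dimension of the span of $T^la$ and $T^lc$ for $0\le l<m$. It does not depend on $\delta$, and $\varrho_K=K$. A column with exponent $l$ carries the factor $\delta^l$. The Cauchy–Binet formula and the selection used in Corollary 6 give
$$
-\tfrac12\ln\det W=\sum_{l=0}^{K-1}l(\varrho_{l+1}-\varrho_l)\ln\frac1\delta+O(1)=\sum_{m=1}^K(K-\varrho_m)\ln\frac1\delta+O(1).
$$
By Eq. (11), the coefficient of $\ln(1/\delta)$ in $G$ is $\sum_{m=1}^K(\varrho_m-m)$.

By the definition of $\kappa$, we have $\varrho_m=2m$ for $m\le\kappa$, and hence $2\kappa\le K$. Multiplying the relation of degree $\kappa$ by powers of $T$ shows that every later increment of $\varrho_m$ is at most one. If an increment is zero, the span is invariant under $T$ and contains $a$. It is then $\mathbb R^K$, since $a,Ta,\dots,T^{K-1}a$ are linearly independent. Therefore $\varrho_m-m=\min(m,\kappa,K-m)$, whose sum is $\kappa(K-\kappa)$. **(End of Proof)**

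**Proof of Theorem 10:** We first compute the ranks for general $d$. The polynomials of degree at most $j$ form a space of dimension $N_j=\binom{d+j}{d}$. Let $\mathcal I_j$ be the subspace vanishing at all the $t_k$. For generic $t$, its dimension is $(N_j-K)_+$. Let $\rho_j(S)$ be the generic dimension of the span of the vectors
$$
\big(c_{sk}\nabla h(t_k)\big)_{k=1}^K\in\mathbb R^{dK},\qquad h\in\mathcal I_j,\quad 0\le s<S.
$$

The differential of the moments of set $s$ is the functional
$$
h\mapsto\sum_k\big\{\dot c_{sk}h(t_k)+c_{sk}\nabla h(t_k)\cdot\dot t_k\big\}.
$$
Varying $\dot c_s$ produces exactly the functionals that vanish on $\mathcal I_j$ and on the constants. These form a space of dimension $\min(K,N_j)-1$. Modulo these spaces, varying $\dot t$ has rank $\rho_j(S)$. When the initial set is labeled, its moments of order $0$ determine $a$, and those of order $1$ then determine $t$. Hence, for $j\ge1$,
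$$
\begin{aligned}
r_j^X&=S\{\min(K,N_j)-1\}+\rho_j(S),\\
r_j^{XY}&=K-1+dK+(S-1)\{\min(K,N_j)-1\}.
\end{aligned}
$$
It follows that
$$
e_0=K-1,\qquad e_j=(K-N_j)_++dK-\rho_j(S)\quad(j\ge1). \tag{14}
$$
Applying Corollary 6 with and without the additional data, we obtain, in every dimension,
$$
n\{D(n)-D_a(n)\}=\frac12\sum_{j\ge1}\{\rho_j(S)-\rho_j(1)\}(\ell_j-\ell_{j+1})+O(1). \tag{15}
$$

Now let $d=1$ and $m=(j-K+1)_+$. The space $\mathcal I_j$ consists of multiples of $\prod_k(x-t_k)$. Thus $\rho_j(S)$ is the generic rank of the vectors $T^lc_s$ with $l<m$, which is at most $\min(K,Sm)$. Rescaling $c_s$ does not affect this rank, so any choice of vectors $c_s\in\mathbb R^K$ gives a lower bound on its generic value. The indicators of the classes $\mathcal C_s$ give $\sum_s\min(|\mathcal C_s|,m)=\min(K,Sm)$. Therefore
$$
\rho_j(S)=\min(K,Sm)=\#\{0\le i<K:K+\lfloor i/S\rfloor\le j\},
$$
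and Eq. (15) telescopes to Eq. (10).

For the last statement, let $n\to\infty$ in Eqs. (2) and (9). This gives
$$
\tfrac12\ln\det J_{XY}J_X^{-1}=\sum_je_j\ln(1/\delta)+O(1).
$$
Put $\tilde\ell_j=\ln(1+1/(n\delta^{2j}))$. By Eq. (9), the left side exceeds $nD_a(n)$ by $\frac12\sum_je_j(\tilde\ell_{j+1}-\tilde\ell_j)+O(1)$. All these terms are nonnegative, and Eq. (14) shows that $e_j\ge1$ exactly when $j<j_S$. Since $\tilde\ell_0\le\ln2$, the sum is bounded if and only if $\tilde\ell_{j_S}$ is bounded. **(End of Proof)**

### 4.4 Data of Higher Dimension

For one additional data set, Eq. (15) can be made explicit for all $d$ and $K$. The rank calculation above, without normalization of the class priors, shows that $\rho_j(S)+S\min(K,N_j)$ is the dimension of the set of tensors
$$
\sum_{k=1}^K\gamma_k\otimes(1,t_k)^{\otimes j},\qquad\gamma_k\in\mathbb R^S,\quad t_k\in\mathbb R^d.
$$
This dimension was determined by Alexander and Hirschowitz (1995) for $S=1$, and by Ballico et al. (2012) for $S=2$. In our notation, their results state that
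$$
\rho_j(S)=\min\{dK,\ S(N_j-K)_+\}\qquad(S=1,2),
$$
with the following exceptions:

- For $S=1$, $j=2$ and $2\le K\le d$, the value is $dK-\binom K2$.
- For $S=1$ and $(d,j,K)=(2,4,5),(3,4,9),(4,4,14),(4,3,7)$, the value is smaller by one.
- For $S=2$ and $(d,j,K)=(2,3,5)$, the value is smaller by one.

When $d\ge K-1$, we can also treat every $S\ge2$. The definition gives $\rho_1(S)=\min(S,K)(d+1-K)$. The above results and monotonicity in $S$ give $\rho_2(1)=dK-\binom K2$ and $\rho_2(S)=\rho_3(1)=dK$. For almost every shape and $n\ge\delta^{-6}$, the total error is therefore reduced by
$$
\Big\{(\min(S,K)-1)(d+1-K)+\binom K2\Big\}\ln\frac1\delta+O(1).
$$
By Eq. (14), the coefficient of $\ln(1/\delta)$ without additional data is $(K-1)(d+2)+\binom K2$. With $K-1$ additional sets, it becomes $K^2-1$, which does not depend on the dimension.

### 4.5 Application to Selection of Additional Data Sets

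Let $d=1$, and consider one additional data set of any of the types in Table 1. The table gives the coefficient of $\ln(1/\delta)$ in the reduction of the total error, for almost every shape and $n\ge\delta^{-(4K-2)}$. The same coefficient appears in $G$.

**Table 1.** Coefficients of the gain. The total error without additional data has the coefficient $4\binom K2$.

| Additional data | Coefficient | $K=2$ | $K=8$ |
|---|---|---|---|
| Unlabeled, tied class prior | $0$ | 0 | 0 |
| Unlabeled, changed class prior | $\lfloor K^2/4\rfloor$ | 1 | 16 |
| Labeled, from one cluster | $2(K-1)$ | 2 | 14 |
| Labeled, changed class prior | $3\binom K2$ | 3 | 84 |
| Labeled, tied class prior | $4\binom K2$ | 4 | 112 |

We verify the entries by Corollary 6. Without additional data, $e_0=K-1$ and $e_j=(2K-1-j)_+$ for $j\ge1$. Their sum is $4\binom K2$.

1. Unlabeled tied data add no new moments.
2. The second row follows from Theorem 10.
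3. Data from the first cluster add $t_1$ at order $1$. Suppose that the differential of $t_1$ equals that of $\sum_ka_kh(t_k)$. Then $h$ is nonconstant, takes a common value at all the $t_k$, and has $h'(t_k)=0$ for $k\ne1$. This forces $\deg h\ge2K-1$. Thus $e_j$ decreases by one exactly for $1\le j\le2K-2$.
4. Labeled changed data determine $c_1$ at order $0$ and $t$ at order $1$. Only $a$ remains, and $e_j=(K-1-j)_+$. The sum is $\binom K2$.
5. Labeled tied data give $e_j=0$ for all $j$.

For $K=2$, the first three rows are ranked as in the experiment of Yamazaki (2016b), although the separation in that experiment was not small. The second and third rows are equal at $K=7$, and the unlabeled data are better for every $K\ge8$.

## 5 Discussion

In this section, we interpret the theorems, compare them with earlier results, and examine the assumptions.

### 5.1 Interpretation of Theorems 8 and 10

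On the line, each pair of clusters contributes four units of $\ln(1/|b_k-b_l|)$ to the total error. The cyclic design removes one of these units for each pair that it separates. Hence a fixed number of unlabeled sets, with sizes proportional to $n$, can remove at most one quarter of the total error, up to a bounded term. For equally spaced centers, the first additional set already removes at least half of this quarter.

The mechanism appears in Step 1. The unknown class prior of a data set absorbs its first $K-1$ moments. Each later moment gives one equation for the $K$ centers. Data from the original source repeat these equations, while data with changed class priors provide new ones. With $S$ sets, the centers are resolved at order $K-1+\lceil K/S\rceil$ instead of $2K-1$. Each order saved in one direction improves the precision in that direction by a factor $1/\delta$.

A larger amount of data is an expensive substitute for this effect. For unlabeled tied data, $J_X=(1+\alpha_1)I_X$ and $J_{XY}\ge I_{XY}$, so $G\le(K-\frac12)\ln(1+\alpha_1)$. To match one alternating set of size $n$, the ratio $\alpha_1$ must be at least of order $\delta^{-2\lfloor K^2/4\rfloor/(2K-1)}$.

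### 5.2 Comparison with the Results of Former Studies

The expansions of Yamazaki (2014, 2015a,b, 2016a,b) keep the true parameter fixed, at either a regular or a singular point. Watanabe and Amari (2003) studied layered models whose true distribution approaches a singularity as $n$ grows. Theorem 2 covers all scales from $\delta=n^{-1/4}$ to a constant with one formula, for arbitrary amounts of additional data.

For a single sample, the exponent $4K-2$ is known from the minimax theory of mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020). In super-resolution, Liu et al. (2022) showed that multiple illuminations improve the exponent of the resolution in the noise level from $1/(2K-1)$ to $1/K$. Their bound requires an illumination matrix of rank $K$. These results correspond to the two ends, $S=1$ and $S\ge K$, of our $j_S$. Theorem 10 treats the label error and covers every intermediate $S$, including a single additional data set.

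Fan et al. (2024) showed that, in high-noise orbit recovery, the Fisher eigenvalues at a generic parameter form tiers determined by the ranks of moment maps. Our use of such ranks follows this idea. It does not by itself determine the free energy, because at intermediate sample sizes the posterior extends along whole fibers of the moment maps. Lemmas 4 and 5(c) supply the required global bounds.

The ranks of the vectors $T^lc_s$ are classical objects. They define controllability indices (Brunovský, 1970), and similar counts occur in simultaneous quadrature (Borges, 1994) and array processing (Wax and Ziskind, 1989). To our knowledge, the maximum-cut formula, the uniform optimality of the cyclic and alternating designs, and Eq. (2) have not appeared before.

### 5.3 Range of the Assumptions

The threshold $d/2$ in Theorem 2 is that of Rousseau and Mengersen (2011), and it cannot be lowered. To see this, take $S=1$ and $n=\delta^{-4}$. The function $H$ is bounded on the region where $a_2,\dots,a_K\le n^{-1/2}$ and $b_1$ is within $n^{-1/2}$ of the true mean. Lemma 4 gives
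$$
F_X\le\tfrac12\{d+(K-1)\eta\}\ln n+O(1).
$$
For $\eta<d/2$, this is below $\frac12\ln\det(R_\delta+nJ_X)=\frac14d(K+1)\ln n+O(1)$.

Theorems 8 and 9 concern the gain $G$ and hold for every configuration on the line. Theorems 2 and 10 concern the actual error and hold for almost every shape, with constants that depend on the shape. They therefore apply to almost all designs in the open families of Theorem 8(iii), but we have not proved them for each individual design. All the optimality statements hold up to a bounded term.

## 6 Conclusion

We determined which unlabeled additional data are the most effective for Bayesian clustering of overlapping Gaussian clusters on a line. Up to a bounded term, the largest gain is the weight of a maximum cut of the centers, and it is attained by oversampling the clusters cyclically. A finite-sample form of the error, valid in any dimension, shows when this gain appears and that no other estimator improves the locally averaged total error by more than a constant.
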